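\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath, amssymb, cite}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\E}{E}

\title{A Short Converse for Channels That Die}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A channel that dies is a discrete memoryless channel up to a random time and erases every input afterwards. Suppose that the memoryless channel has zero-error capacity zero and that the decoder erases exactly those blocks that are hit by death. Varshney, Mitter, and Goyal showed that no positive expected volume can then be sent in a fixed transmission time with arbitrarily small error probability. Their proof uses three lemmas and is written for the binary symmetric channel. We give a proof of a few lines for all finite alphabets. Under the same assumptions, if transmission time is unrestricted and the memoryless channel has positive capacity, we show that the best volume tends to zero with the error probability if and only if the mean lifetime is finite. We also recover, without dynamic programming, their result that state feedback does not help in this model.
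\end{abstract}

\vspace{2mm}
{\small ``\ldots the least upper bound of rates at which it is possible to transmit information with zero probability of error.''} \\
\hspace*{\fill} {\small\emph{--- C.~E.~Shannon \cite{Shannon1956}}} \\

\section{Introduction}

Batteries run down and cables break, so a transmitter cannot count on having the time to average out noise. Varshney, Mitter, and Goyal modeled this situation by a discrete memoryless channel (DMC) that stops working forever at a random time \cite{VMG2009,VMG2011,VMG2012}.\footnote{All proposition numbers and comparisons refer to the text of the arXiv version \cite{VMG2011}.} They take the DMC to have zero-error capacity zero, and the decoder to erase exactly the blocks hit by death. Their main impossibility theorem \cite[Prop.~6]{VMG2011} says that, within any fixed transmission time, no positive expected volume can be delivered with arbitrarily small probability of error.

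Their proof compares codes of different lengths, compares codes of different sizes, and shows that repetition is the best code with two words. It then passes to average error probability and minimum distance decoding, and ends with a hypothesis test. The argument is carried out for the binary symmetric channel (BSC), and the extension to other DMCs is indicated.

The proof given here needs none of these steps and covers every DMC in the statement. Let $\mu$ be the smallest positive transition probability. An event determined by $n$ channel outputs, for a given input word, has probability either zero or at least $\mu^n$. Zero error is excluded by hypothesis, and so the error probability is at least $\mu^n$.

The closest earlier argument is Shannon's \cite{Shannon1956}, and the bound $\mu^n$ is in substance his. He shows that the zero-error capacity vanishes exactly when every two input letters have a common output, and he bounds the error probability by building, letter by letter, an output word common to two codewords. Confusability arguments of this kind remain standard; see e.g.\ \cite{KovacevicWT}. We omit the criterion and the construction by applying the zero-error hypothesis to the whole block. That is a modest saving over Shannon's argument. The larger saving comes from noticing that this one inequality is all that the theorem requires.

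Related work on permanent failure treats outage capacity under fading \cite{ZengZC}, rateless code design \cite{ZengCC2012}, and failure caused by the transmitted signal, including the role of feedback \cite{WuVT}. We are not aware of a shorter proof of the impossibility theorem in this literature.

Sections~\ref{sec:model} and~\ref{sec:system} recall the model and the performance criteria. Section~\ref{sec:limits} proves the theorem and then examines what remains true when transmission time is unrestricted. Section~\ref{sec:optim} gives a direct proof of the optimal volume formula and the feedback result of \cite{VMG2011}. Section~\ref{sec:conc} lists some further questions. The proof of the main theorem is complete at the end of Section~\ref{sec:main}.

\section{Channel Model}
\label{sec:model}

The input alphabet $\mathcal{X}$ and output alphabet $\mathcal{Y}$ are finite, and $\mathcal{Y}$ contains a special letter $?$. At times $1,\ldots,T$ the channel is \emph{alive} and is a DMC $p_a(y|x)$ that never outputs $?$. At all later times it is \emph{dead} and outputs only $?$. The lifetime $T \in \{0,1,\ldots,\infty\}$ is independent of the messages and the noise, and its distribution satisfies $p_T(t)>0$ for some finite $t$.

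As in \cite{VMG2011}, the zero-error capacity of $p_a$ is taken to be zero throughout. That is, no positive rate can be sustained over $p_a$ with error probability exactly zero. Logarithms have base $2$, and we write
\[
\mu = \min\{p_a(y|x) : p_a(y|x)>0\} \in (0,1], \qquad S(t) = \Pr[T \ge t] \mbox{.}
\]

\section{Communication System}
\label{sec:system}

The following definitions are those of \cite[Sec.~III]{VMG2011}.

\begin{defin}
A \emph{code} is a finite sequence of blocks $i=1,\ldots,k$. Block $i$ has a length $n_i \ge 1$, a message set $\mathcal{W}_i = \{1,\ldots,M_i\}$, an encoder $f_i : \mathcal{W}_i \to \mathcal{X}^{n_i}$, and a decoder $g_i : \mathcal{Y}^{n_i} \to \mathcal{W}_i \cup \{\ominus\}$, where $\ominus$ denotes an erasure.
\end{defin}

The blocks carry independent messages $W_i$ and are sent one after another, so block $i$ ends at time $e_i = n_1+\cdots+n_i$. Applying $g_i$ to its outputs gives the estimate $\hat{W}_i$.

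\begin{assum}
\label{assum:erase}
The decoder $g_i$ returns $\ominus$ if and only if its argument contains the letter $?$.
\end{assum}

This assumption is in force except where we explicitly drop it.

\subsection{Performance Measures}

By Assumption~\ref{assum:erase}, block $i$ escapes erasure exactly when $T \ge e_i$.\footnote{The volume formula in \cite{VMG2011} is written with $\Pr[T>e_i]$. Replacing $T$ by $T-1$ converts our formulas to that convention.} Erased blocks count neither as errors nor as delivered information.

\begin{defin}
The \emph{transmission time} of a code is $N=e_k$, and its \emph{expected transmission volume} is
\begin{equation}
\label{eq:volume}
V = \E\Bigg[\sum_{i:\,\hat{W}_i \neq \ominus} \log M_i\Bigg] = \sum_{i=1}^k S(e_i)\log M_i \mbox{.}
\end{equation}
Its \emph{maximal error probability} $\lambda_{\max}$ is the largest of the numbers
\[
\lambda_w(i) = \Pr[\hat{W}_i \neq w \mid W_i = w,\ \hat{W}_i \neq \ominus]
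\]
over $w \in \mathcal{W}_i$ and over the blocks with $S(e_i)>0$ (and is zero if there is no such block).
\end{defin}

The event $\{T \ge e_i\}$ is independent of the messages and the noise. Hence $\lambda_w(i)$ is the ordinary error probability of message $w$ when $(f_i,g_i)$ is used over the DMC $p_a$.

\begin{defin}
Let $N_0$ be a positive integer and let $V_0 \ge 0$. The pair $(N_0,V_0)$ is \emph{achievable at $\eta$-reliability} if some code has $N \le N_0$, $V \ge V_0$, and $\lambda_{\max} \le \eta$. It is \emph{achievable at Shannon reliability} if this holds for every $0<\eta<1$.
\end{defin}

\section{Limits on Communication}
\label{sec:limits}

\subsection{Shannon Reliability Forces Zero Volume}
\label{sec:main}

The following is \cite[Prop.~6]{VMG2011}, with an explicit bound. The one lemma that it uses is proved immediately afterwards.

\begin{prop}
\label{prop:main}
Let $p_a$ have zero-error capacity zero and let Assumption~\ref{assum:erase} hold. Then every code with $V>0$ has $\lambda_{\max} \ge \mu^N$. Consequently, no pair $(N_0,V_0)$ with $V_0>0$ is achievable at Shannon reliability.
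\end{prop}
\begin{IEEEproof}
If $V>0$, then by \eqref{eq:volume} some block has $S(e_i)>0$ and $M_i \ge 2$. Lem.~\ref{lem:gap} applied to this block gives $\lambda_{\max} \ge \mu^{n_i} \ge \mu^N$. Thus $(N_0,V_0)$ is not achievable at $\eta$-reliability for any $\eta<\mu^{N_0}$.
\end{IEEEproof}

\begin{lemma}
\label{lem:gap}
Let $p_a$ have zero-error capacity zero. For any encoder and decoder with $M \ge 2$ messages and $n \ge 1$ uses of $p_a$, some message fails to be decoded correctly with probability at least $\mu^n$.
\end{lemma}
\begin{IEEEproof}
If every message were decoded correctly with probability one, using the block repeatedly would sustain the rate $(\log M)/n>0$ with zero error. So for some message, an output word of positive probability is not decoded to that message. The probability of this word is a product of $n$ positive entries of $p_a$, and so is at least $\mu^n$.
\end{IEEEproof}

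\begin{remark}
The bound $\mu^N$ can be attained. Take the Z-channel with $p_a(0|0)=1$ and $p_a(0|1)=1-p_a(1|1)=\mu \le 1/2$, and suppose $S(N)>0$. Send $N$ zeros or $N$ ones, and decode an unerased block as the latter exactly when a one is received. Then $V=S(N)$ and $\lambda_{\max}=\mu^N$.
\end{remark}

\subsection{Unrestricted Transmission Time}

Shannon reliability fixes $N_0$ before $\eta$ is chosen. The proof in \cite{VMG2011}, however, lets $N \to \infty$, so it is natural to ask for statements that are uniform in $N$. There are two, depending on how a block cut short by death is scored.

First keep the criteria of Section~\ref{sec:system}. Let $V^{*}(\eta)$ be the supremum of $V$ over all codes with $\lambda_{\max} \le \eta$, whatever their transmission time.

\begin{prop}
\label{prop:mean}
Let $p_a$ have zero-error capacity zero, let Assumption~\ref{assum:erase} hold, and let $0<\eta<1$.
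\begin{enumerate}
\item If $\E[T]<\infty$, then
\[
V^{*}(\eta) \le \log|\mathcal{Y}| \sum_{t:\,\mu^t \le \eta} t\,p_T(t) \mbox{,}
\]
and the right side tends to zero as $\eta \to 0$.
\item If $\E[T]=\infty$ and $p_a$ has positive Shannon capacity, then $V^{*}(\eta)=\infty$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
1) Fix a code with $\lambda_{\max} \le \eta$ and a time $t$ with $p_T(t)>0$, and consider the blocks with $e_i \le t$. Since $\eta<1$, each message of such a block lies in the range of $g_i$, so $M_i \le |\mathcal{Y}|^{n_i}$. These blocks therefore carry at most $t\log|\mathcal{Y}|$ bits in total. They carry nothing unless one of them has $M_i \ge 2$, in which case $\mu^t \le \mu^{n_i} \le \eta$ by Lem.~\ref{lem:gap}. Averaging over $t$ gives the bound. The series $\sum_t t\,p_T(t)$ converges, and each fixed $t$ leaves the sum once $\eta<\mu^t$, so the bound tends to zero.

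2) Positive capacity provides letters $x,x',y$ with $p_a(y|x) \neq p_a(y|x')$. Encode one bit as $n$ copies of $x$ or $n$ copies of $x'$. Decode an unerased block according to which of these two probabilities is closer to the observed frequency of $y$. By the weak law of large numbers, both error probabilities are at most $\eta$ for some $n$. The code made of $k$ such blocks has $\lambda_{\max} \le \eta$ and
\[
V = \sum_{i=1}^k \Pr[T \ge in] \longrightarrow \E\big[\lfloor T/n \rfloor\big] = \infty \quad \mbox{as } k \to \infty \mbox{.}
\]
\end{IEEEproof}

Thus the fixed transmission time in Prop.~\ref{prop:main} cannot be dropped in general. For example, a BSC with crossover probability $1/4$ and $p_T(t)=1/(t(t+1))$, $t \ge 1$, dies with probability one, yet it has $V^{*}(\eta)=\infty$ for every $0<\eta<1$.

The last step of the proof in \cite{VMG2011} considers a different receiver, one that must guess the message from the letters that arrive before death. For that receiver the error probability does have a positive lower bound independent of $N$, for every lifetime distribution.

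\begin{prop}
\label{prop:uniform}
Let $p_a$ have zero-error capacity zero. Drop Assumption~\ref{assum:erase} and count erasures as errors. Then for every block with $M_i \ge 2$, every decoder $g_i$, and every finite $t$,
\[
\max_{w \in \mathcal{W}_i} \Pr[\hat{W}_i \neq w \mid W_i = w] \ge p_T(t)\,\mu^t \mbox{.}
\]
\end{prop}
\begin{IEEEproof}
Suppose $p_T(t)>0$ and condition on $T=t$. Some fixed number $n \le t$ of initial letters of the block pass through $p_a$, and its remaining outputs are all $?$. If $n \ge 1$, Lem.~\ref{lem:gap} applied to the truncated codewords gives a message that fails with probability at least $\mu^n \ge \mu^t$. If $n=0$, then $\hat{W}_i$ is constant and some message always fails. Multiplying by $p_T(t)$ gives the result.
\end{IEEEproof}

Taking $k=1$ and any finite $t$ with $p_T(t)>0$ shows that the channel has Shannon capacity zero, which is \cite[Prop.~5]{VMG2011}.

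\section{Optimal Volume With and Without Feedback}
\label{sec:optim}

For $0 \le \eta<1$, let $M^{*}(n,\eta)$ be the largest number of messages that can be sent in $n$ uses of $p_a$ with maximal error probability at most $\eta$. The best volume is expressed through $M^{*}$ in \cite[Sec.~IV]{VMG2011}, and a dynamic program is used in \cite[Sec.~V-C]{VMG2011} to show that state feedback does not increase it. The latter fact can be seen directly, because the feedback is the same at every moment until death.

\begin{defin}
A \emph{scheme with state feedback} and horizon $N$ assigns a code of transmission time at most $N$ to each sequence of $t$ alive states followed by $N-t$ dead states, $0 \le t \le N$. The assignment is causal: if two state sequences agree through time $n$, then the blocks ending by time $n$ are identical in the two codes. Volume and error probability are measured as before, using the code assigned to the realized states. A block that is never sent counts as erased.
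\end{defin}

\begin{prop}
\label{prop:feedback}
Let Assumption~\ref{assum:erase} hold and let $0 \le \eta<1$. With or without state feedback, the largest expected volume achievable in time $N$ at $\eta$-reliability is
\[
\max_{k,\ n_1+\cdots+n_k \le N}\ \sum_{i=1}^k S(e_i)\log M^{*}(n_i,\eta) \mbox{.}
\]
\end{prop}
\begin{IEEEproof}
Given a scheme with state feedback, let $\mathcal{C}$ be the code that it assigns to the all-alive sequence. Whatever the value of $T$, causality implies that the scheme and $\mathcal{C}$ have the same blocks ending by time $T$. Every other block of either is erased. Hence $\mathcal{C}$, used without feedback, has the same volume and error probabilities as the scheme.

Without feedback, the condition $\lambda_{\max} \le \eta$ constrains each block separately. It forces $M_i \le M^{*}(n_i,\eta)$ whenever $S(e_i)>0$, and it permits equality in all blocks at once. Substituting into \eqref{eq:volume} and maximizing over the lengths gives the formula.
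\end{IEEEproof}

\section{Conclusion and Future Work}
\label{sec:conc}

With finite alphabets and a fixed transmission time, arbitrarily small error probability is the same requirement as zero error probability. This observation proves the impossibility theorem of \cite{VMG2011} without identifying a best code or a best decoder. We have not revisited the greedy choice of blocklengths or the ordering of channels in that paper. Two further questions arise from the results above.
\begin{itemize}
\item When $\E[T]<\infty$, Prop.~\ref{prop:mean} bounds $V^{*}(\eta)$ by a tail of the series for the mean lifetime. We have not determined the exact rate of decay as $\eta \to 0$.
\item Assumption~\ref{assum:erase} cannot simply be removed from Prop.~\ref{prop:main}. If $p_a$ is a binary erasure channel with its own erasure letter, a decoder allowed to return $\ominus$ on that letter delivers uncoded bits with no errors. The best volume for decoders that may erase at will remains to be found.
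\end{itemize}

\end{document}
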